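\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{The Laplacian Connectedness Constraint Is Optimal Among Small Linear Matrix Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned graph on $N$ nodes can be kept connected by bounding its Fiedler value from below. This is a linear matrix inequality (LMI) of size $N$ in the edge weights. It is also loose: when tuned to accept every graph of conductance at least $\phi$, it only guarantees a conductance of order $\phi^2$. We ask whether some other LMI in the edge weights does better, and determine the size that this requires. For an absolute constant $C$, any guarantee $\gamma\ge C\phi^2$ needs size $\exp(\Omega(\gamma N/\phi))$, even for graphs of maximum degree four. An explicit LMI attains this bound up to a factor $\log^2(2/\phi)$ in the exponent. The quadratic loss in Cheeger's inequality is therefore shared by all LMIs of size $\exp(o(\phi N))$. We apply the results to graph learning and to the traveling salesman problem.
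\end{abstract}

\section{Introduction}

When a graph is fitted to data, the best fit often falls apart into several components. Sundin, Venkitaraman, Jansson and Chatterjee \cite{sundin} prevent this by a single linear matrix inequality (LMI), which keeps the Fiedler value of the Laplacian above a threshold. The Fiedler value and the total effective resistance continue to serve as connectedness priors in graph learning \cite{ove,liu}.

In practice a graph should be connected with some margin, so that no group of nodes is attached to the rest by a negligible weight. The Laplacian measures this margin only up to the quadratic loss in Cheeger's inequality. Listing all cuts measures it exactly, but takes exponentially many inequalities. In this article we determine what lies between these two constraints. We find that enlarging the LMI gains no more than a constant factor until its size is exponential in $\phi N$, where $\phi$ is the desired margin.

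\subsection{Preliminaries and notations}

As in the learning problem of \cite{sundin}, a graph on $V=\{1,\dots,N\}$ is a symmetric matrix $\A\ge\mathbf 0$ with zero diagonal and $\A\one=\one$. We write $\mathcal A_N$ for the set of these matrices, $\Lap=\mathbf I-\A$ for the Laplacian and $\Lap^+$ for its pseudoinverse. The indicator vector of $S\subseteq V$ is $\one_S$. The cut weight and the conductance are
\[
\cut(S)=\one_S^\top\Lap\one_S,\qquad
h(\A)=\min_{1\le|S|\le N/2}\frac{\cut(S)}{|S|}.
\]
The Fiedler value $\lambda$ is the second smallest eigenvalue of $\Lap$. Cheeger's inequality \cite{sj} states that $h^2/2\le\lambda\le2h$.

An \emph{LMI of size $m$} is a condition
\[
\mathbf F(\A)=\mathbf F_0+\sum_{i<j}A_{ij}\mathbf F_{ij}\succeq\mathbf 0
\]
with arbitrary real symmetric $m\times m$ coefficients. It has no auxiliary variables. Several LMIs combine into one, and their sizes add. Logarithms are natural.

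\subsection{Problem statement}

We call an LMI a \emph{$(\phi,\gamma)$-constraint} if, for all $\A\in\mathcal A_N$,
\begin{equation}\label{eq:def}
h(\A)\ge\phi\ \Longrightarrow\ \mathbf F(\A)\succeq\mathbf 0\ \Longrightarrow\ h(\A)\ge\gamma .
\end{equation}
Such a constraint excludes no well connected graph and admits no poorly connected one. The constraint of \cite{sundin} is
\begin{equation}\label{eq:lap}
\Lap+\tfrac1N\one\one^\top\succeq\epsilon\mathbf I .
\end{equation}
For $\phi\le1$ and $\epsilon=\phi^2/2$ it is a $(\phi,\phi^2/4)$-constraint. Table~\ref{tab} lists other candidates. We ask for the smallest size of a $(\phi,\gamma)$-constraint.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
\textbf{Constrained quantity} & \textbf{Size of LMI}\\
\hline
Fiedler value & $N$\\
Convergence rate of consensus & $2N$\\
Total effective resistance & $N^2+1$\\
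All pairwise effective resistances & $\binom N2(N+1)$\\
Sum of the $j$ smallest eigenvalues of $\Lap$ & $\binom Nj$\\
All cut weights & $<2^N$\\
\hline
\end{tabular}
\vspace{2pt}
\caption{Some connectedness constraints that are LMIs in $\A$.}
\label{tab}
\end{table}

Earlier work gives tight examples for particular relaxations, for instance for sparsest cut \cite{trevisan} and for the traveling salesman problem \cite{gw}. Among bounds for arbitrary LMIs, the closest that we know is that of Raghavendra, Ryder, Srivastava and Weitz \cite{rrsw}. They show by counting that some hyperbolicity cones need exponential size, at exponentially small error. Lower bounds that allow auxiliary variables \cite{lrs,kl} cannot give our result, because a polynomial number of flow variables already achieves $\gamma=\Omega(\phi/\log N)$ \cite{lr}. We know of no earlier superpolynomial bound for \eqref{eq:def} in the range that flows achieve.

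We prove the following.
\begin{enumerate}
\item If $C\phi^2\le\gamma\le\phi$, every $(\phi,\gamma)$-constraint has size at least $2^{\lfloor c\gamma N/\phi\rfloor}$ (Proposition~\ref{prop:lower}).
\item If $1/N\le\phi\le1/2$ and $\phi^2\le\gamma\le\phi$, there is one with $\log m=O\big((\gamma N/\phi)\log^2(2/\phi)\big)$ (Proposition~\ref{prop:upper}).
\item Every LMI relaxation of the metric traveling salesman problem in the edge variables has integrality gap $\Omega(N/\log^2(4m))$ (Proposition~\ref{prop:tsp}).
\end{enumerate}
For example, let $\phi=N^{-1/2}$. Then \eqref{eq:lap} guarantees conductance $1/(4N)$ with size $N$, whereas guaranteeing $C/N$ takes size $2^{\Omega(\sqrt N)}$.

\section{Limiting the strength of small constraints}

We encode parities in a graph and show that a small LMI can barely detect them. The argument uses the polynomial method \cite{mp}. Amplifying an eigenvalue and then passing to the trace is borrowed from lower bounds for quantum proofs \cite{mw,st}, and \cite{st} also composes many copies of a function with a gapped conjunction.

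A row of a sign matrix $\X\in\{\pm1\}^{r\times\ell}$ is \emph{odd} if the product of its entries is $-1$.

\begin{lemma}[Parity]\label{lem:parity}
Let $\ell\ge4$ be even, and let $\G$ be an affine map from $\mathbb R^{r\times\ell}$ to the symmetric $m\times m$ matrices. Assume one of the following.
\begin{enumerate}
\item[(a)] $r=2k$, $\G(\X)\succeq\mathbf0$ for every sign matrix with at least $k$ odd rows, and $\tau=\log(4\cdot8^km)/(k\ell)$.
\item[(b)] $r=1$, $\G(\X)\succeq\mathbf0$ whenever the row is odd, and $\tau=\log(4m)/(\ell-2)$.
\end{enumerate}
Then $\G(\X/\cosh\tau)\succeq\mathbf0$ for some sign matrix $\X$ without odd rows.
\end{lemma}

\begin{proof}
Call the sign matrices in the hypothesis admissible. They are closed under negation because $\ell$ is even, so $\G(\mathbf 0)\succeq\mathbf0$. They span $\mathbb R^{r\times\ell}$, because the entries of a uniformly random sign matrix with only odd rows are uncorrelated.

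If $\G(\mathbf0)\mathbf z=\mathbf0$ and $\X$ is admissible, then $\mathbf z^\top\G(\pm\X)\mathbf z=0$, and hence $\G(\X)\mathbf z=\mathbf0$. The kernel of $\G(\mathbf0)$ thus lies in the kernel of every value of $\G$. After removing it and applying a congruence, we may assume that $\G(\X)=\mathbf I+\mathbf M(\X)$, where $\mathbf M$ is linear and has size at most $m$. For admissible $\X$ we have $\mathbf I\pm\mathbf M(\X)\succeq\mathbf0$, so $\|\mathbf M(\X)\|\le1$ in spectral norm.

Let $T_d$ be the Chebyshev polynomial of degree $d$, with $d=k\ell/2$ in case (a) and $d=\ell/2-1$ in case (b). The polynomial
\[
p(\X)=\tr\big(T_d(\mathbf M(\X))^2\big)
\]
has degree at most $2d$, and $0\le p\le m$ on admissible matrices. Let $P(j)$ be its average over the sign matrices with exactly $j$ odd rows.

Reduce $p$ to a multilinear polynomial and condition on the row products. A monomial then has mean zero unless it uses all or none of the entries of each row. The conditional mean of $p$ therefore has degree at most $2d/\ell$ in the row products. Averaging over permutations of the rows shows that $P(j)$ is a polynomial in $j$ of degree at most $2d/\ell$.

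In case (b), $P$ is constant and $P(0)\le m$. In case (a), Lagrange interpolation at $k,\dots,2k$ gives
\begin{align*}
P(0)&\le m\sum_{j=k}^{2k}\ \prod_{\substack{k\le i\le 2k\\ i\ne j}}\frac{i}{|i-j|}\\
&\le m\sum_{j=k}^{2k}\binom{2k}{k}\binom{k}{j-k}\le8^km .
\end{align*}
In both cases $P(0)\le e^{2d\tau}/4\le T_d(\cosh\tau)^2$. Choose $\X$ without odd rows such that $p(\X)\le P(0)$. Since $T_d^2$ is even and increasing on $[1,\infty)$, we get $\|\mathbf M(\X)\|\le\cosh\tau$, which proves the lemma.
\end{proof}

We turn signs into graphs by two-fold lifts \cite{bl}. Take a graph $\mathbf B$ and a number $x_{uv}\in[-1,1]$ for each of its edges. The lift has nodes $(u,\sigma)$ with $\sigma=\pm1$, and weights
\begin{equation}\label{eq:lift}
A_{(u,\sigma),(v,\sigma')}=B_{uv}\,\frac{1+\sigma\sigma'x_{uv}}2 .
\end{equation}
It has unit row sums and depends affinely on the $x_{uv}$. We will also use that $\theta=1/\cosh\tau$ satisfies $1-\theta\le\tau^2/2$.

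\begin{proposition}[Size needed to improve on the Laplacian]\label{prop:lower}
There are absolute constants $c,C>0$ such that, for $N\ge4$ and $0<C\phi^2\le\gamma\le\phi$, every $(\phi,\gamma)$-constraint has size
\[
m\ge2^{\lfloor c\gamma N/\phi\rfloor}.
\]
This holds even if \eqref{eq:def} is only required for graphs in which each node has at most four neighbors.
\end{proposition}

\begin{proof}
There is a $c_0\in(0,1]$ such that, for every even order of at least four, some simple cubic graph has at least $c_0|U|$ edges leaving each set $U$ of at most half its nodes. This follows from \cite{bollobas} for large orders, and any connected cubic graph serves for the remaining ones. Put $\kappa=c_0/400$, $c=\kappa/7$, $C=18/(c_0\kappa)$ and
\[
n=\lfloor N/4\rfloor\ge N/7,\qquad k=\lfloor\kappa n\gamma/\phi\rfloor .
\]
It suffices to derive a contradiction from $k\ge1$ and $m\le2^k$. Let $b=n/(2k)$ and $a=9b\phi/c_0$. Then
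\begin{equation}\label{eq:b}
200\le\frac{\phi}{2\kappa\gamma}\le b\le\frac{\phi}{\kappa\gamma},\qquad a\le\frac12 .
\end{equation}

\emph{The graphs.} The base graph has $2n$ nodes, divided into $2k$ paths with $2\lfloor b\rfloor$ or $2\lceil b\rceil$ nodes each. The weights along each path are $1-a,a,1-a,\dots,a,1-a$. The $4k$ end nodes are joined by a cubic graph as above, with weights $a/3$. All row sums equal one.

Let $\ell$ be the largest even integer below $\lfloor b\rfloor$, so $\ell\ge b/2$. On each path select $\ell$ of the edges in even position, which have weight $a$, and call them switches. For $\X\in[-1,1]^{2k\times\ell}$, let $\A(\X)$ be the lift in which the rows of $\X$ give the values $x_{uv}$ on the switches of the $2k$ paths. On all other edges $x_{uv}=1$.

The lift has $4n$ nodes. Insert the remaining $N-4n\le3$ nodes as follows. For each new node $z$, take a lifted path edge $uv$ in odd position that contains no end node. Lower its weight from $1-a$ to $1/2-a$, and join $z$ to $u$ and $v$ with weight $1/2$. Use a different edge each time, and regard the path as passing through $z$. Now $\A(\X)\in\mathcal A_N$ is affine in $\X$, and each node has at most four neighbors.

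\emph{Many odd rows give conductance at least $\phi$.} Let $\X$ be a sign matrix with at least $k$ odd rows. The nodes of $\A(\X)$ are partitioned into $4k$ paths with at most $3b$ nodes each. Their ends form two copies of the cubic graph, and at least $2k$ paths run from one copy to the other. All edges of these paths and copies weigh at least $a/3$.

Fix a cut $(S,V\setminus S)$ with $|S|\le N/2$. In each copy, choose a majority side of the cut and call the other nodes of that copy its minority. Call a path exceptional if it contains a cut edge or a minority node, and let $t$ be the number of such paths. By expansion of the cubic graph, $\cut(S)\ge ac_0t/3$.

If $t\ge2k$, then $|S|\le N/2\le3bt$. If $t<2k$, some path between the copies is not exceptional, so the two majority sides agree. The opposite side then lies within the exceptional paths, and again $|S|\le3bt$. Hence $h(\A(\X))\ge ac_0/(9b)=\phi$.

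\emph{An accepted graph with a light cut.} Lemma~\ref{lem:parity}(a) now applies to $\G(\X)=\mathbf F(\A(\X))$, with $\tau\le(\log64)/\ell\le9/b$. So the LMI accepts $\A(\theta\X)$ for some sign matrix $\X$ without odd rows, where $\theta=1/\cosh\tau$.

Since no row is odd, the base nodes have signs $\sigma_u$, equal to $1$ at all end nodes, such that the edge signs given by $\X$ are $\sigma_u\sigma_v$. Let $S$ consist of the nodes $(u,\sigma_u)$, and put each inserted node on the side of its two neighbors. Both sides have at least $2n$ nodes. By \eqref{eq:lift}, each of the at most $n$ switches contributes $a(1-\theta)$ to the cut in $\A(\theta\X)$, and no other edge contributes. With \eqref{eq:b},
\[
h(\A(\theta\X))\le\frac{a\tau^2}{4}\le\frac{729\,\phi}{4c_0b}\le\frac{729\,\kappa}{2c_0}\,\gamma<\gamma .
\]
This contradicts \eqref{eq:def}.
\end{proof}

\section{Constructing stronger constraints}

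The constraint \eqref{eq:lap} is loose because a signal can pass slowly from $0$ to $1$ with little Laplacian energy. This is harder when the signal must equal $0$ or $1$ on a random set $R$ of landmarks. We first quantify this and then express it as an LMI. Conditioning on a few nodes is familiar from the rounding of semidefinite hierarchies \cite{brs,gs}. Here we need it for signed measures, since an LMI is tested against all vectors.

In the next two lemmas, fix $\A\in\mathcal A_N$ with $h(\A)\ge\phi>0$ and an integer $K\ge0$. For nonempty $R\subseteq V$, let $H(R)$ be the least nonnegative number such that
\[
(\one^\top\mathbf g)^2\le H(R)\,\mathbf g^\top\Lap\mathbf g
\quad\text{for all $\mathbf g$ vanishing on $R$.}
\]
Run the random walk with transition matrix $\A$ from a node $i$. Let $J_i$ count the distinct nodes other than $i$ that it visits, up to and including its first visit to $R\setminus\{i\}$. If that set is empty, $J_i=N-1$. Put
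\[
Z(R)=\sum_{i\in V}\EE\,(J_i-K)_+ .
\]
Neither $H$ nor $Z$ increases when $R$ grows.

We use three classical facts \cite{lp,wilson}. The weight of a forest is the product of its edge weights. Let $\Delta(R)$ be the determinant of $\Lap$ with the rows and columns in $R$ deleted.
\begin{itemize}
\item The spanning forests with exactly one node of $R$, the root, in each tree have total weight $\Delta(R)$.
\item If such a forest is drawn proportionally to its weight, the root of $i$ is distributed as the first node of $R$ hit by the walk from $i$.
\item The effective resistance between $i$ and $j$ is $\Delta(\{i,j\})/\Delta(\{i\})$. These resistances sum to $N\tr(\Lap^+)$ over all pairs.
\end{itemize}

\begin{lemma}[Pinned signals]\label{lem:pin}
Let $R\ne\emptyset$ and $0<s\le N/2$. Let $\uu\in\mathbb R^N$ take values in $\{0,1\}$ on $R$, and put $E=\uu^\top\Lap\uu$. Then
\[
\phi\Big(s-|\one^\top\uu-s|-3\sqrt{H(R)E}\Big)\le KE+Z(R).
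\]
\end{lemma}

\begin{proof}
Let $Y=\{i\in R:u_i=1\}$. Draw a forest rooted at $R$, and let $U$ be the set of nodes whose root is in $Y$. We show that $\EE\,\cut(U)$ lies between the two sides.

The vector $\ww$ with $w_i=\Pr[i\in U]$ equals $\uu$ on $R$, and $\Lap\ww$ vanishes outside $R$. Thus
\[
E=\ww^\top\Lap\ww+(\uu-\ww)^\top\Lap(\uu-\ww).
\]
The vector $\mathbf g$ with $g_i=w_i(1-w_i)$ satisfies $|g_i-g_j|\le|w_i-w_j|$. So both $\mathbf g$ and $\uu-\ww$ have energy at most $E$, and both vanish on $R$. Since $\EE\|\one_U-\ww\|_1=2\,\one^\top\mathbf g$, we obtain
\[
\EE\big||U|-s\big|\le|\one^\top\uu-s|+3\sqrt{H(R)E}.
\]
The lower bound follows because
\[
\cut(U)\ge\phi\min(|U|,N-|U|)\ge\phi\big(s-\big||U|-s\big|\big).
\]

For the upper bound, let $P$ range over the simple paths from $Y$ to $R\setminus Y$ with no interior node in $R$. Write $|P|$ for the number of edges and put
\[
\omega(P)=\frac{\Delta(R\cup P)}{\Delta(R)}\prod_{e\in P}A_e .
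\]
An edge $e$ leaves $U$ exactly when it lies on a path $P$ whose other edges are in the forest, and this path is then unique. Deleting those other edges gives a bijection with the forests rooted at $R\cup P$. Hence $A_e$ times the probability that the forest contains $P\setminus e$ is $\omega(P)$, and
\begin{equation}\label{eq:forest}
\EE\,\cut(U)=\sum_P|P|\,\omega(P).
\end{equation}

Let $P=(x_0,\dots,x_l)$. Start the walk at $x_0$, stop it when it is next in $R$, and erase its loops in order of appearance. The result is $P$ with probability $\omega(P)$ \cite[Ch.~9]{ll}. Indeed, with $R_j=R\cup\{x_1,\dots,x_j\}$, the loops at an interior node $x_j$ contribute the Green function of the walk killed on $R_{j-1}$. This equals $\Delta(R_j)/\Delta(R_{j-1})$ by Cramer's rule, and the product telescopes. It follows that
\[
\sum_P\omega(P)=\sum_{i\in Y}\sum_jA_{ij}(1-w_j)=\ww^\top\Lap\ww\le E .
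\]
A walk that reduces to $P$ has $|P|\le J_{x_0}$, so $\sum_P(|P|-K)_+\,\omega(P)\le Z(R)$. Thus \eqref{eq:forest} is at most $KE+Z(R)$.
\end{proof}

\begin{lemma}[Random landmarks]\label{lem:random}
Let $64/N\le q\le1$, and let $R$ contain each node independently with probability $q/2$. With probability at least $1/2$,
\begin{equation}\label{eq:good}
R\ne\emptyset,\quad H(R)\le\frac{32N}{q\phi},\quad Z(R)\le\frac{16N}{q}e^{-qK/2}.
\end{equation}
\end{lemma}

\begin{proof}
We first bound $\tr(\Lap^+)$. Let $W$ be the total weight of the spanning trees. Let $\mathcal F$ range over the spanning forests with two components, with weight $w(\mathcal F)$ and components $S_{\mathcal F}$ and $V\setminus S_{\mathcal F}$. The resistance formula gives
\begin{align*}
\tr(\Lap^+)&=\frac1{W}\sum_{\mathcal F}w(\mathcal F)\frac{|S_{\mathcal F}|(N-|S_{\mathcal F}|)}{N}\\
&\le\frac1{\phi W}\sum_{\mathcal F}w(\mathcal F)\,\cut(S_{\mathcal F})=\frac{N-1}{\phi}.
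\end{align*}
The last step holds because each spanning tree arises in $N-1$ ways by adding an edge to such a forest.

By Chebyshev's inequality, $|R|<qN/4$ has probability at most $8/(qN)\le1/8$. Condition on $|R|=b\ge qN/4$, and let $\boldsymbol\xi=\one-(N/b)\one_R$. Then $\boldsymbol\xi\perp\one$, and $\one^\top\mathbf g=\boldsymbol\xi^\top\mathbf g$ whenever $\mathbf g$ vanishes on $R$. So $H(R)\le\boldsymbol\xi^\top\Lap^+\boldsymbol\xi$ by Cauchy--Schwarz. By symmetry,
\[
\EE\,\boldsymbol\xi\boldsymbol\xi^\top=\frac{N(N-b)}{b(N-1)}\Big(\mathbf I-\tfrac1N\one\one^\top\Big).
\]
The conditional mean of $H(R)$ is therefore at most $N^2/(b\phi)\le4N/(q\phi)$.

Now drop the conditioning. The event $J_i>j$ requires the first $j$ new nodes of the walk to avoid $R$. Hence
\[
\EE\,Z(R)\le N\sum_{j\ge K}(1-q/2)^j\le\frac{2N}qe^{-qK/2}.
\]
Markov's inequality, applied to $H$ and to $Z$, bounds the total failure probability by $3/8$.
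\end{proof}

\begin{proposition}[A nearly smallest constraint]\label{prop:upper}
For $1/N\le\phi\le1/2$ and $\phi^2\le\gamma\le\phi$, there is a $(\phi,\gamma)$-constraint whose size satisfies
\[
\log m\le C'\,\frac{\gamma N}{\phi}\log^2\frac2\phi ,
\]
where $C'$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{The constraint.} Put
\[
p=\gamma/\phi\ge\phi,\quad\Lambda=\log(2/\phi)\ge1,\quad D=2^{16}pN\Lambda,
\]
and $d=\lceil4D\rceil$. For each nonempty $S$ with $|S|\le\min(d,N/2)$, impose $\cut(S)\ge\gamma|S|$ directly. For each integer $s$ with $d<s\le N/2$, add the following block. If there is such an $s$, then $p\le2^{-17}$, and $q=D/s$ satisfies $2^{17}p\Lambda\le q<1$.

For a real function $f$ on the subsets of $V$, and for $Y\subseteq R\subseteq V$, define
\[
\alpha_{R,Y}=\sum_{T\cap R=Y}f(T),\qquad
\vv_{R,Y}=\sum_{T\cap R=Y}f(T)\one_T .
\]
Let $\EE_R$ denote the average when $R$ contains each node independently with probability $q$. Put $\Phi(R)=\sum_Y\alpha_{R,Y}^2$ and $\|f\|^2=\EE_R\Phi(R)$, and let
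\[
Q(f)=\EE_R\sum_Y\Big(\vv_{R,Y}^\top\Lap\vv_{R,Y}+\frac{(\one^\top\vv_{R,Y}-s\alpha_{R,Y})^2}{s}\Big).
\]
The block requires that
\begin{equation}\label{eq:block}
Q(f)\ge4\gamma s\|f\|^2
\end{equation}
for all $f$ supported on sets of at most $d$ nodes. Both sides are quadratic in $f$ and affine in $\A$, so this is an LMI.

There are at most $\phi^{-d}(1+\phi)^N$ sets of at most $d$ nodes. Thus $m\le N\phi^{-d}e^{\phi N}$. As $\log N\le\phi N+\log(1/\phi)$ and $pN\ge1$, the size is as claimed.

\emph{Graphs with $h(\A)\ge\phi$ are accepted.} The direct inequalities hold since $\gamma\le\phi$. For a block, let $K=\lfloor1/(32p)\rfloor\ge1/(64p)$, and call $R$ good if it satisfies \eqref{eq:good}. Supersets of good sets are good. Since $qK/2\ge2\Lambda$, a good set has
\[
H(R)\le2^{-11}s/\gamma,\qquad Z(R)\le2^{-12}\phi s .
\]
We claim that every $\uu$ with values in $\{0,1\}$ on a good set satisfies
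\begin{equation}\label{eq:energy}
\uu^\top\Lap\uu+(\one^\top\uu-s)^2/s\ge8\gamma s .
\end{equation}
Otherwise $|\one^\top\uu-s|\le s/4$, $3\sqrt{H(R)E}\le s/4$ and $KE\le\phi s/4$. Lemma~\ref{lem:pin} would then give $1/2\le1/4+2^{-12}$.

If $\alpha_{R,Y}\ne0$, then $\vv_{R,Y}/\alpha_{R,Y}$ agrees with $\one_Y$ on $R$. All terms of $Q$ are nonnegative. For $f\ne0$, \eqref{eq:energy} therefore gives
\[
Q(f)\ge8\gamma s\,\|f\|^2\,\nu\{R\text{ is good}\},
\]
where $\nu$ is the probability distribution
\[
\nu(R)=q^{|R|}(1-q)^{N-|R|}\,\Phi(R)/\|f\|^2 .
\]

The key point is that $\nu$ cannot avoid landmarks, whatever $f$ is. For $i\notin R$ we have
\[
\alpha_{R,Y}=\alpha_{R\cup\{i\},Y}+\alpha_{R\cup\{i\},Y\cup\{i\}},
\]
so $\Phi(R\cup\{i\})\ge\Phi(R)/2$. Under $\nu$, the conditional probability of $i\in R$, given the status of all other nodes, is thus at least $q/(2-q)\ge q/2$. By revealing the nodes one at a time, we can couple $R$ so that it contains an independent sample of rate $q/2$. Lemma~\ref{lem:random} gives $\nu\{R\text{ is good}\}\ge1/2$, which proves \eqref{eq:block}.

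\emph{Accepted graphs have $h(\A)\ge\gamma$.} Only sets with $d<|S|=s\le N/2$ remain. The point mass $\delta_S$ has $Q(\delta_S)=\cut(S)$, and we approximate it by a function allowed in \eqref{eq:block}.

With $t=1-q$, the inner product of our norm is $\langle\delta_T,\delta_{T'}\rangle=t^{|T\triangle T'|}$, which factors over the nodes. So the functions
\[
\beta_I=\sum_{T\subseteq I}(-t)^{|I\setminus T|}\delta_T
\]
are orthogonal with $\|\beta_I\|^2=(1-t^2)^{|I|}$, and $\delta_S=\sum_{I\subseteq S}t^{s-|I|}\beta_I$. Write $\delta_S=f+r$, where $f$ collects the terms with $|I|\le d$. Then $\|f\|^2=1-\|r\|^2$, and
\[
\|r\|^2=\Pr[\mathrm{Bin}(s,1-t^2)>d]\le2^{-d}e^{2qs}\le2^{-D}\le\phi^3 .
\]

Now form $\vv_{R,Y}$ and $\Phi$ from $r$. The vectors $\vv_{R,Y}$ vanish outside $S$, and for each $i$,
\[
\EE_R\sum_Y(\vv_{R,Y})_i^2\le\EE_R\,\Phi(R\cup\{i\})\le\|r\|^2/q .
\]
We have $\Lap\preceq2\mathbf I$, and $(\one^\top\vv-s\alpha)^2/s\le2\vv^\top\vv+2s\alpha^2$ for $\vv$ supported on $S$. Therefore
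\[
Q(r)\le(4s/q+2s)\|r\|^2\le6s\phi^3/q\le\gamma s/4 .
\]
Finally, $\sqrt Q$ is a seminorm and $\|f\|^2\ge7/8$. So \eqref{eq:block} yields
\[
\sqrt{\cut(S)}\ge\sqrt{Q(f)}-\sqrt{Q(r)}\ge\sqrt{\gamma s}.\qedhere
\]
\end{proof}

\section{Applications}

\subsection{Learning graphs from smooth signals}

For a single signal $\mathbf x$, the learning problem of \cite{sundin} minimizes $\mathbf x^\top\Lap\mathbf x$ over $\mathcal A_N$ subject to \eqref{eq:lap}. Suppose that the requirement we really want is $h(\A)\ge\phi$, with $0<\phi\le1/2$. Relax it by any LMI of size $m$ that accepts all such graphs. We claim that, for some binary signal, the relaxed minimum is at most
\begin{equation}\label{eq:ratio}
\rho=C''\Big(\phi+\frac{\log(2m)}N\Big)
\end{equation}
times the true minimum, where $C''$ is an absolute constant.

This is immediate if $\rho\ge1$. Otherwise, for $C''$ large enough, Proposition~\ref{prop:lower} shows that the LMI is not a $(\phi,\rho\phi)$-constraint. It thus accepts a graph with $\cut(S)<\rho\phi|S|$ for some $|S|\le N/2$. For $\mathbf x=\one_S$, the true minimum is at least $\phi|S|$, and the claim follows.

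When $\phi\ge(\log N)/N$, the factor \eqref{eq:ratio} is $O(\phi)$ for every LMI of polynomial size. In particular, imposing the first four constraints of Table~\ref{tab} together improves the worst-case conductance guarantee of \eqref{eq:lap} by at most a constant factor.

\subsection{The traveling salesman problem}

Give each edge of a Hamiltonian cycle the weight $1/2$. The resulting graph satisfies \eqref{eq:lap} with $\epsilon=1-\cos(2\pi/N)$, which leads to the relaxation of Cvetkovi\'c, \v{C}angalovi\'c and Kova\v{c}evi\'c-Vuj\v{c}i\'c \cite{cck}. Gutekunst and Williamson \cite{gw} proved an integrality gap of at least $2N/\pi^2$ for it, and for a stronger relaxation with auxiliary variables. Their instances place half of the cities at each of two points. Instances of this form are hard for every small LMI in the edge variables.

\begin{proposition}[Integrality gap of arbitrary LMIs]\label{prop:tsp}
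Let $N\ge8$ be divisible by four, and let an LMI of size $m$ accept all Hamiltonian cycles. Then it accepts some $\A\in\mathcal A_N$, with entries at most $1/2$, in which a set $S$ of $N/2$ nodes has
\[
\cut(S)\le2\log^2(4m)/N .
\]
Its integrality gap on metric instances is thus at least $N/(2\log^2(4m))$.
\end{proposition}

\begin{proof}
Apply \eqref{eq:lift} to a cycle with $\ell=N/2$ edges of weight $1/2$. Signs with product $-1$ give a Hamiltonian cycle. By Lemma~\ref{lem:parity}(b), the LMI accepts the lift with values $\theta\sigma_u\sigma_v$ for some node signs $\sigma_u$, where $\theta=1/\cosh\tau$ and $\tau\le4\log(4m)/N$. The set $S=\{(u,\sigma_u)\}$ has
\[
\cut(S)=\ell(1-\theta)/2\le N\tau^2/8 .
\]
Let the distance be one across this cut and zero otherwise. The cost of a graph is then $\cut(S)$, which is at least one for every Hamiltonian cycle.
\end{proof}

\section{Conclusion}

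The Laplacian constraint guarantees conductance $\phi^2/4$ with an LMI of size $N$. We showed that a guarantee $\gamma\ge C\phi^2$ needs $\log m=\Omega(\gamma N/\phi)$. For $1/N\le\phi\le1/2$ we matched this up to a factor $\log^2(2/\phi)$, and we leave that factor open. The results are worst-case statements, and the constants have not been optimized. They show that a substantially tighter semidefinite constraint of moderate size must use auxiliary variables, such as flows.

\begin{thebibliography}{99}
\bibitem{sundin} M. Sundin, A. Venkitaraman, M. Jansson and S. Chatterjee, ``A connectedness constraint for learning sparse graphs,'' arXiv:1708.09021, 2017.
\bibitem{ove} B. Oveisgharan, G. Cheung and A. Eckford, ``Sparse graph learning from sparse data via Fiedler number maximization,'' arXiv:2604.26132, 2026.
\bibitem{liu} M. Liu, B. Oveisgharan, B. Zou, G. Cheung, H. V. Zhao and F. Gao, ``Graph learning with spectral connectivity priors for scarce data,'' arXiv:2609.27278, 2026.
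\bibitem{sj} A. Sinclair and M. Jerrum, ``Approximate counting, uniform generation and rapidly mixing Markov chains,'' \emph{Inform. Comput.}, vol. 82, 1989.
\bibitem{trevisan} L. Trevisan, ``Is Cheeger-type approximation possible for nonuniform sparsest cut?'' arXiv:1303.2730, 2013.
\bibitem{gw} S. C. Gutekunst and D. P. Williamson, ``The unbounded integrality gap of a semidefinite relaxation of the traveling salesman problem,'' arXiv:1710.08455, 2017.
\bibitem{rrsw} P. Raghavendra, N. Ryder, N. Srivastava and B. Weitz, ``Exponential lower bounds on spectrahedral representations of hyperbolicity cones,'' arXiv:1711.11497, 2017.
\bibitem{lrs} J. R. Lee, P. Raghavendra and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{Proc. STOC}, 2015.
\bibitem{kl} P. K. Kothari and A. D. Lin, ``Exponential lower bounds on semidefinite programming relaxations for CSPs,'' arXiv:2612.02300, 2026.
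\bibitem{lr} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, 1999.
\bibitem{mp} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.
\bibitem{mw} C. Marriott and J. Watrous, ``Quantum Arthur--Merlin games,'' \emph{Comput. Complexity}, vol. 14, 2005.
\bibitem{st} A. A. Sherstov and J. Thaler, ``Vanishing-error approximate degree and QMA complexity,'' arXiv:1909.07498, 2019.
\bibitem{bl} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, vol. 26, 2006.
\bibitem{bollobas} B. Bollob\'as, ``The isoperimetric number of random regular graphs,'' \emph{European J. Combin.}, vol. 9, 1988.
\bibitem{brs} B. Barak, P. Raghavendra and D. Steurer, ``Rounding semidefinite programming hierarchies via global correlation,'' in \emph{Proc. FOCS}, 2011.
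\bibitem{gs} V. Guruswami and A. K. Sinop, ``Approximating non-uniform sparsest cut via generalized spectra,'' arXiv:1112.4109, 2011.
\bibitem{lp} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}. Cambridge Univ. Press, 2016.
\bibitem{wilson} D. B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{Proc. STOC}, 1996.
\bibitem{ll} G. F. Lawler and V. Limic, \emph{Random Walk: A Modern Introduction}. Cambridge Univ. Press, 2010.
\bibitem{cck} D. Cvetkovi\'c, M. \v{C}angalovi\'c and V. Kova\v{c}evi\'c-Vuj\v{c}i\'c, ``Semidefinite programming methods for the symmetric traveling salesman problem,'' in \emph{Proc. IPCO}, 1999.
\end{thebibliography}

\end{document}
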